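\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Pp}{{\bf P}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf A FUBINI PROBLEM FOR THE CENTRAL LIMIT THEOREM}

\vspace{3mm}

{\bf IN HYBRID LEBESGUE-CONTINUOUS SPACES.}

\vspace{5mm}

{\sc Abstract.}
\end{center}

Let a random field $\xi(x,t)$ satisfy the Central Limit Theorem (CLT) in the hybrid space $L_p(X;C(T))$, $1\le p<\infty$. Must its sections $\xi(x,\cdot)$ satisfy the CLT in $C(T)$ for almost all $x$? They do so in $L_p$-mean, and this leads to a necessary and sufficient condition for the CLT in $L_p(X;B)$, for any separable Banach space $B$. For a non-atomic measure, the almost everywhere statement is true if and only if $B$ has cotype 2. For $X=[0,1]$ and an infinite compact metric space $T$, it can fail at every $x$, even for a bounded continuous field. In that setting a monotone slowly varying rate $a(n)$ of convergence in the Kantorovich distance forces the CLT for almost all sections exactly when $\sum a(n)^p/n<\infty$.

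\vspace{3mm}

{\it Key words and phrases:} Central Limit Theorem, random fields, sections, hybrid and Lebesgue-Bochner spaces, pregaussian vectors, cotype, Kantorovich distance, slowly varying sequences.

\vspace{3mm}

{\it 2020 Mathematics Subject Classification. Primary 60B12; Secondary 60F05, 46B09, 46E40.}

\section{Notation. Statement of the problem.}

{\bf 1.} All Banach spaces below are real and separable. A random vector (r.v.) $\eta$ in a Banach space $B$ is {\it centered} if $\E\|\eta\|<\infty$ and $\E\eta=0$. It is {\it simple} if it takes finitely many values. For independent copies $\eta_i$ of $\eta$ put
\[
S_n(\eta)=n^{-1/2}(\eta_1+\dots+\eta_n).
\]
We write $\eta\in CLT(B)$ if the laws of $S_n(\eta)$ converge weakly. A centered $\eta$ is {\it pregaussian} if some centered Gaussian r.v. $G(\eta)$ in $B$ has the same covariance. Independent standard normal variables are denoted by $g_j$, and independent random signs by $\varepsilon_j$.

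The Kantorovich distance $W(U,V)$ is the infimum of $\E\|U-V\|$ over all couplings of $U$ and $V$. For pregaussian $\eta$ we use two measures of the error in the CLT:
\[
W_n(\eta)=W(S_n(\eta),G(\eta)),\qquad \Delta_n(\eta)=\inf_\Gamma W(S_n(\eta),\Gamma)\le W_n(\eta).
\]
The infimum is over the {\it components} of $G(\eta)$. This means that $G(\eta)$ has the law of $\Gamma+\Gamma'$ with independent centered Gaussian $\Gamma,\Gamma'$. On the line this amounts to allowing a smaller variance in the normal approximation, as is done with the truncated variance in \cite{FKK}.

\vspace{3mm}

{\bf 2.} Let $(X,\mu)$ be a non-trivial, $\sigma$-finite, separable measure space, and let $1\le p<\infty$. The norm of $L_p(\mu)$ is denoted by $|\cdot|_p$. The space $L_p(B)=L_p(X;B)$ has the norm $\|f\|_p=\big|\,\|f(\cdot)\|\,\big|_p$.

Let $T$ be a compact metric space. Ostrovsky and Sirota \cite{OS} consider two hybrid spaces, $C(T,L_p(X))$ and the {\it Lebesgue-continuous space} $L_p(C(T))$, with the respective norms
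\[
\sup_{t\in T}|f(\cdot,t)|_p\qquad\mbox{and}\qquad \Big|\sup_{t\in T}|f(\cdot,t)|\Big|_p .
\]
They give moment estimates in both norms, and a sufficient condition for the CLT in the first one. We are concerned with the second.

A r.v. $\xi$ in $L_p(B)$ will be called a {\it field}. Fix a jointly measurable map $(f,x)\mapsto f(x)$ which selects a representative of each $f\in L_p(B)$. To obtain one, approximate $f$ within $2^{-m}$ by the first suitable term of a dense sequence, and take the pointwise limit where it exists. The r.v. $\xi(x)$ in $B$ is the {\it section} of $\xi$ at $x$. By Fubini's theorem, any other jointly measurable version has a.s. the same section for almost all $x$, and taking sections commutes a.e. with sums and expectations. Statements about {\it every} $x$ refer to an explicitly given version.

Minkowski's inequality gives
\[
\big|\,\E\|U(\cdot)\|\,\big|_p\le \E\|U\|_p,\qquad \big|W(U(\cdot),V(\cdot))\big|_p\le W(U,V). \tag{1.1}
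\]
The function $W(U(x),V(x))$ is measurable, since countably many Lipschitz functions suffice in the dual formula for $W$.

\vspace{3mm}

{\bf Definition 1.1.} {\it A field $\xi\in CLT(L_p(B))$ has the Fubini property if $\xi(x)\in CLT(B)$ for almost all $x$.}

\vspace{3mm}

{\bf 3. The purpose of this paper is to decide when the CLT in $L_p(C(T))$, or in $L_p(B)$, implies the Fubini property, and to find exactly how much is lost in passing to the sections.}

\vspace{3mm}

For arbitrary sequences, convergence in mean does not give convergence almost everywhere. But the sequence $S_n(\xi)$ is generated by a single field, and for finite $T$ the Fubini property always holds. Section 2 shows that in general the sections obey the CLT in mean, and turns this into a criterion. Section 3 answers the almost everywhere question for every $B$. Section 4 gives exact estimates for $B=C(T)$, attained by bounded continuous fields.

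\vspace{3mm}

{\bf 4.} The CLT in scalar $L_p$, $p\ge2$, was characterized by Pisier and Zinn \cite{PZ}. For Banach lattices, two-sided estimates in $\ell_p$ and counterexamples, see Gin\'e and Zinn \cite{GZ} and \cite{LT}, Chapter 10. Cremers and Kadelka \cite{CK} go in the direction opposite to ours: they deduce weak convergence in $L_p(B)$ from convergence of finite-dimensional distributions and uniform integrability. Sufficient conditions for the CLT in $C(T)$ and $C(T,B)$ are in \cite{JM}, \cite{KU}. Bounded processes that fail the CLT in $C(T)$ go back to Strassen and Dudley \cite{SD}.

Li and Liang \cite{LL} recently showed that in a space of cotype 2 the CLT along a subsequence implies the CLT. We obtain the converse as a by-product. We know of no earlier study of the Fubini property.

\vspace{3mm}

{\bf 5.} We use the following known facts, as well as the symmetrization, contraction and Kahane inequalities and the equivalence of Gaussian moments \cite{LT}.

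\vspace{2mm}

(A) The metric $W$ is complete. A family of laws is relatively compact for $W$ iff it is tight and the norm is uniformly integrable (\cite{Vi}, Chapter 6). If $\eta\in CLT(B)$, then $\eta$ is centered and pregaussian, $u^2\Pp(\|\eta\|>u)\to0$ as $u\to\infty$, and $\sup_n\E\|S_n(\eta)\|^r<\infty$ for $0<r<2$ (\cite{LT}, Section 10.1).

Hence $\eta\in CLT(B)$ iff $\eta$ is pregaussian and $W_n(\eta)\to0$. If $\eta$ is pregaussian and a subsequence of $S_n(\eta)$ is relatively compact for $W$, then $W_n(\eta)\to0$ along it, by the scalar CLT. By completeness of $W$, a centered $\eta$ belongs to $CLT(B)$ whenever
\[
\inf_{\eta'\in CLT(B)}\ \limsup_n\E\|S_n(\eta-\eta')\|=0. \tag{1.2}
\]

(B) On a fixed probability space, $\|\eta\|_{CLT}=\sup_n\E\|S_n(\eta)\|$ is a complete norm on $CLT(B)$, and the centered simple r.v. are dense (Pisier \cite{Pi}; \cite{LT}, Section 10.1).

\vspace{2mm}

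(C) The space $B$ has {\it cotype} 2 iff $\sum\|y_j\|^2\le C\,\E\|\sum g_jy_j\|^2$ for all finite families $y_j\in B$. The definition with random signs is equivalent \cite{MP}. In such a space every pregaussian r.v. satisfies the CLT (\cite{Ja}; \cite{LT}, Theorem 10.7).

\vspace{2mm}

(D) Hoffmann-J{\o}rgensen's inequality (\cite{LT}, Chapter 6): for independent symmetric $\zeta_i$ in any Banach space,
\[
\Big(\E\big\|\sum\zeta_i\big\|^p\Big)^{1/p}\le C_p\Big(\E\big\|\sum\zeta_i\big\|+\big(\E\max_i\|\zeta_i\|^p\big)^{1/p}\Big).
\]

(E) Let ${\cal F}_l$ be increasing finite $\sigma$-fields. Choose an orthonormal system $u_1,u_2,\dots$ such that $u_1,\dots,u_{d(l)}$ is a basis of the centered ${\cal F}_l$-measurable variables. Let $\eta$ be centered and measurable with respect to $\sigma(\bigcup{\cal F}_l)$. Then $\eta$ is pregaussian iff the series $\sum_j g_j\E(u_j\eta)$ converges in $L_p(\Omega;B)$, and in that case its sum is $G(\eta)$. This follows from Parseval's identity and the It\^o-Nisio theorem (\cite{LT}, Theorem 2.4).

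\vspace{3mm}

{\bf 6.} We also need some elementary estimates. Coupling the terms independently gives
\[
W\Big(\sum U_k,\sum V_k\Big)\le\sum W(U_k,V_k) \tag{1.3}
\]
for two $L_1$-convergent series, each with independent terms. Splitting a sum of $n$ terms according to the binary expansion of $n$, we deduce
\[
W_n(\eta)\le\sum_{k\ge0:\ 2^k\le n}(2^k/n)^{1/2}\,W_{2^k}(\eta). \tag{1.4}
\]
If $V$ is symmetric and independent of $U$, and $K$ is a convex Borel set, then
\[
\Pp(U\notin K)\le2\,\Pp(U+V\notin K), \tag{1.5}
\]
because $U$ is the midpoint of $U+V$ and $U-V$.

For a centered r.v. $Z$ in the Euclidean space $\mathbb R^d$,
\[
W_n(Z)\le3\,\big(d\,\E|Z|^3\big)^{1/3}n^{-1/6}. \tag{1.6}
\]
Indeed, convolution with $N(0,\sigma^2I)$ changes a 1-Lipschitz function by at most $\sigma\sqrt d$, and the third directional derivatives of the result are at most $\sqrt2\,\sigma^{-2}$. Since $\E|G(Z)|^3\le3\E|Z|^3$, Lindeberg's replacement gives $W_n(Z)\le2\sigma\sqrt d+\sigma^{-2}n^{-1/2}\E|Z|^3$. Take $\sigma^3=(nd)^{-1/2}\E|Z|^3$.

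A sequence $a(n)$ is called {\it slowly varying} here if it is positive, monotone and $a(2n)/a(n)\to1$. Then $a(m)/a(n)\le C_\theta\max(m/n,n/m)^{\theta/2}$ for each $\theta>0$. Put $\kappa(n,k)=\min(n/2^k,\,2^k/n)$. It follows that for every $\theta>0$
\[
c_k=O(a(2^k))\quad\Longrightarrow\quad\sum_kc_k\,\kappa(n,k)^\theta=O(a(n)), \tag{1.7}
\]
and the same is true with $o$ in place of $O$ on both sides.

\section{Criterion for the CLT in terms of sections.}

For a centered field $\eta$ put
\[
e_n(\eta)=\big|\,\E\|S_n(\eta(\cdot))\|\,\big|_p,\qquad
m_n(\eta)=n^{-1/2}\,\E\Big|\max_{i\le n}\|\eta_i(\cdot)\|\Big|_p .
\]

{\bf Theorem 2.1.} {\it A centered field $\xi$ satisfies the CLT in $L_p(B)$ if and only if:

{\rm (a)} almost all sections are pregaussian, and $\E\|G(\xi(\cdot))\|\in L_p(\mu)$;

{\rm (b)} $|W_n(\xi(\cdot))|_p\to0$;

{\rm (c)} $m_n(\xi)\to0$.

\noindent For $p<2$ condition {\rm (c)} may be omitted. For $p>2$ it may be replaced by $\lim_{u\to\infty}u^2\Pp(\|\xi\|_p>u)=0$.}

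\vspace{3mm}

The proof rests on two propositions.

\vspace{3mm}

{\bf Proposition 2.1.} {\it A centered field $\xi$ is pregaussian iff {\rm (a)} holds. In that case the section of $G(\xi)$ at $x$ has the law of $G(\xi(x))$ for almost all $x$, and}
\[
|W_n(\xi(\cdot))|_p\le W_n(\xi). \tag{2.1}
\]

{\bf Proposition 2.2.} {\it For every centered field $\eta$,}
\[
C_p^{-1}m_n(\eta)\le\E\|S_n(\eta)\|_p\le C_p\big(e_n(\eta)+m_n(\eta)\big). \tag{2.2}
\]

{\bf Proofs.}

{\bf 1. Proof of Proposition 2.1.} Take ${\cal F}_l$ generating $\sigma(\xi)$ and $u_j$ as in (E). Put $y_j=\E(u_j\xi)$, so that $y_j(x)=\E(u_j\xi(x))$ a.e. Define
\[
R_m(x)=\sup_{m'>m}\E\Big\|\sum_{m<j\le m'}g_jy_j(x)\Big\|^p .
\]
The expectation increases with $m'$ and decreases with $m$. By monotone convergence, $\sum g_jy_j$ converges in $L_p(\Omega;L_p(B))$ iff $\int R_m\,d\mu\to0$. This happens iff $R_0$ is integrable and $R_m\to0$ a.e.

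By (E), $R_m(x)\to0$ means that $\xi(x)$ is pregaussian, and then $R_0(x)=\E\|G(\xi(x))\|^p$. This proves the equivalence with (a). The sections of $G(\xi)=\sum g_jy_j$ are the sums $\sum g_jy_j(x)$, so (2.1) follows from (1.1).

\vspace{3mm}

{\bf 2. Proof of Proposition 2.2.} Let $M=|\max_{i\le n}\|\eta_i(\cdot)\|\,|_p$. Averaging over the signs only, we have $M^p\le\E_\varepsilon\|\sum\varepsilon_i\eta_i\|_p^p$. Kahane's inequality and symmetrization give the lower bound.

For the upper bound assume $\eta\ne0$ and put $u=2\E M$. Since $\max_i\|\eta_i\|_p\le M$, this maximum is at most $u$ with probability at least $1/2$. By independence,
\[
\sum_i\E\|\eta_i\|_p1_{\{\|\eta_i\|_p>u\}}\le2\sum_i\E\|\eta_i\|_p1_{\{\|\eta_i\|_p>u\ge\max_{j\ne i}\|\eta_j\|_p\}}\le2\E M. \tag{2.3}
\]
Let $\zeta_i=\varepsilon_i\eta_i1_{\{\|\eta_i\|_p\le u\}}$ and $M'=|\max_i\|\zeta_i(\cdot)\|\,|_p\le M$. Contraction and symmetrization give $\E\|\sum\zeta_i(x)\|\le2\E\|\sum\eta_i(x)\|$. Apply (D) in $B$ at each $x$ and integrate:
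\[
\Big(\E\big\|\sum\zeta_i\big\|_p^p\Big)^{1/p}\le C_p\Big(2\sqrt n\,e_n(\eta)+\big(\E (M')^p\big)^{1/p}\Big).
\]
Now place $\zeta_i$ in the $i$-th coordinate of $L_p(X;\ell_\infty^n(B))$. Then $M'$ is the norm of a sum of independent symmetric vectors, each of norm at most $u$. A second application of (D) gives $(\E (M')^p)^{1/p}\le3C_p\E M$. Add (2.3) and remove the signs by symmetrization.

\vspace{3mm}

{\bf 3. Necessity in Theorem 2.1.} Conditions (a), (b) and the tail condition follow from (A) and Proposition 2.1. If $\xi'$ is centered and simple, then $m_n(\xi')=O(n^{-1/2})$. By (2.2), $\limsup m_n(\xi)\le C_p\|\xi-\xi'\|_{CLT}$. So (c) follows from (B).

\vspace{3mm}

{\bf 4. Sufficiency.} Assume (a) and (b). In the notation of step 1 put $\xi^l=\E(\xi|{\cal F}_l)$ and $\eta^l=\xi-\xi^l$. Then $G(\eta^l)=\sum_{j>d(l)}g_jy_j$, so $\delta_l:=\E\|G(\eta^l)\|_p\to0$. We claim that
\[
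\limsup_ne_n(\eta^l)\le\delta_l. \tag{2.4}
\]
Pass to a subsequence which attains the upper limit and along which $\sum|W_n(\xi(\cdot))|_p<\infty$. Along it $W_n(\xi(x))\to0$ a.e., with a majorant $w\in L_p(\mu)$.

For almost every $x$, both $S_n(\xi(x))$ and $S_n(\xi^l(x))$ are tight with uniformly integrable norms along this subsequence. So is their difference. By (A),
\[
\E\|S_n(\eta^l(x))\|\to\E\|G(\eta^l(x))\|
\]
along the subsequence. By Jensen's inequality the left side is at most $2\E\|S_n(\xi(x))\|\le2\E\|G(\xi(x))\|+2w(x)$. Dominated convergence and (1.1) give (2.4).

If (c) holds, then $m_n(\eta^l)\to0$ for each $l$. Hence (2.2) and (2.4) yield
\[
\limsup_n\E\|S_n(\eta^l)\|_p\le C_p\delta_l, \tag{2.5}
\]
and the CLT follows from (1.2).

\vspace{3mm}

{\bf 5. The case $p<2$.} Let $Q_x(v)$, $0<v<1$, be the decreasing rearrangement of $\|\eta(x)\|$, and let $j=\lceil1/v\rceil$. With probability at least $1/2$ we have $\max_{i\le j}\|\eta_i(x)\|\ge Q_x(v)$. Also $\E\max_{i\le j}\|\eta_i(x)\|\le2\sqrt j\,\E\|S_j(\eta(x))\|$. Therefore
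\[
|Q_\cdot(v)|_p\le4(2/v)^{1/2}e_{\lceil1/v\rceil}(\eta).
\]
The inequality $\max z_i\le z+\sum(z_i-z)_+$, with $z=Q_x(1/n)^p$, gives $\E\max_{i\le n}\|\eta_i(x)\|^p\le n\int_0^{1/n}Q_x(v)^pdv$ for $n\ge2$. As $p<2$,
\[
m_n(\eta)^p\le n^{1-p/2}\int_0^{1/n}|Q_\cdot(v)|_p^p\,dv\le C_p\sup_{j\ge n}e_j(\eta)^p .
\]
Taking $\eta=\eta^l$, we obtain (2.5) from (2.4) without (c).

\vspace{3mm}

{\bf 6. The case $p>2$.} Split the summands at the level $\sqrt n$:
\[
m_n(\xi)\le\Big(n^{1-p/2}\,\E\|\xi\|_p^p1_{\{\|\xi\|_p\le\sqrt n\}}\Big)^{1/p}+\sqrt n\,\E\|\xi\|_p1_{\{\|\xi\|_p>\sqrt n\}}.
\]
Both terms tend to zero if $\Pp(\|\xi\|_p>u)=o(u^{-2})$. Theorem 2.1 is proved.

\vspace{3mm}

{\bf Example 2.1.} Suppose that almost all sections satisfy the CLT and that $\|\xi(\cdot)\|_{CLT}\in L_p(\mu)$. Then (a) and (b) hold by dominated convergence. For $B=\mathbb R$ this applies as soon as $(\E\xi(\cdot)^2)^{1/2}\in L_p(\mu)$, and for $p>2$ we recover the theorem of Pisier and Zinn.

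\vspace{3mm}

{\bf Remark 2.1.} By (b), if $\xi\in CLT(L_p(B))$, there is one subsequence along which $S_n(\xi(x))$ converges in law for almost all $x$. Compare \cite{MZ} for general sequences of processes.

\section{CLT for almost all sections.\\ The role of cotype 2.}

{\it Throughout this section $\mu$ is non-atomic.}

\vspace{3mm}

{\bf Theorem 3.1.} {\it Let $a(n)\downarrow0$ be slowly varying. The following are equivalent.

{\rm (i)} Every $\xi\in CLT(L_p(B))$ with $\Delta_n(\xi)=O(a(n))$ has the Fubini property.

{\rm (ii)} The space $B$ has cotype $2$, or $\sum_na(n)^p/n<\infty$.

\noindent If {\rm (ii)} fails, then {\rm (i)} is violated by a symmetric field for which $S_n(\xi(x))$ is unbounded in probability at every $x$.}

\vspace{3mm}

{\bf Theorem 3.2.} {\it The following are equivalent.

{\rm (i)} Every $\xi\in CLT(L_p(B))$ has the Fubini property.

{\rm (ii)} The space $B$ has cotype $2$.

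{\rm (iii)} A r.v. $\eta$ in $B$ satisfies the CLT whenever some subsequence of $S_n(\eta)$ converges in law.

\noindent If they fail and $\Omega$ is a standard non-atomic probability space, then the fields with $\|\xi(x)\|_{CLT}=\infty$ a.e. form a dense $G_\delta$ subset of $CLT(L_p(B))$.}

\vspace{3mm}

A moment assumption restores the Fubini property only if, together with pregaussianity, it already implies the CLT in $B$.

\vspace{3mm}

{\bf Theorem 3.3.} {\it Let $1\le s<\infty$. The following are equivalent.

{\rm (i)} The Fubini property holds for every $\xi\in CLT(L_p(B))$ which has a version with $\sup_x\|\xi(x)\|\le Z$, where $\E Z^s<\infty$.

{\rm (ii)} Every pregaussian r.v. $\eta$ in $B$ with $\E\|\eta\|^s<\infty$ satisfies the CLT.}

\vspace{3mm}

{\bf Proofs.}

{\bf 1. Theorem 3.1, (ii) implies (i).} For cotype 2, combine Proposition 2.1 with (C). Otherwise $\sum_ka(2^k)^p<\infty$. Choose components $\Gamma_k$ of $G(\xi)$ with $W(S_{2^k}(\xi),\Gamma_k)=O(a(2^k))$. By (1.1),
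\[
\int_X\sum_kW\big(S_{2^k}(\xi(x)),\Gamma_k(x)\big)^p\,\mu(dx)<\infty,
\]
so these distances tend to zero a.e.

For almost every $x$ and all $k$, the vector $G(\xi(x))$ has the law of $\Gamma_k(x)$ plus an independent symmetric vector. Apply (1.5) to compact convex sets and to balls. It shows that the laws of $\Gamma_k(x)$ are relatively compact for $W$. Hence so are the laws of $S_{2^k}(\xi(x))$, and $W_{2^k}(\xi(x))\to0$ by (A). Finally, (1.4) gives $W_n(\xi(x))\to0$.

\vspace{3mm}

{\bf 2. The blocks of the counterexample.} Suppose that (ii) fails. Take sets $X_r\uparrow X$ of finite measure, $r=1,2,\dots$. As $B$ does not have cotype 2, for each $r$ there are finitely many non-zero $y_j\in B$ with
\[
\sum\|y_j\|^2=r^2,\qquad \mu(X_r)\,\E\big\|\sum g_jy_j\big\|^p\le2^{-rp}. \tag{3.1}
\]
Let $Y^{(r)}$ take each of the values $\pm ry_j/\|y_j\|$ with probability $\|y_j\|^2/(2r^2)$. Then $\|Y^{(r)}\|=r$ and $G(Y^{(r)})=\sum g_jy_j$. This way of turning vectors into a r.v. is the usual one in the characterizations of type and cotype by the CLT; see \cite{HP}, \cite{Ja}.

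We now delay the effect of $Y^{(r)}$ until the sample size $2^k$. Put
\[
V_{r,k}=2^{k/2}\beta_kY^{(r)},\qquad k\ge1,
\]
where $\beta_k$ is an independent indicator with mean $2^{-k}$. The covariance does not depend on $k$. There is $K_r\ge r$, also independent of $k$, such that
\[
\E\|S_n(V_{r,k})\|\le K_r(n/2^k)^{1/2},\qquad W_n(V_{r,k})\le K_r(2^k/n)^{1/6}. \tag{3.2}
\]
The first bound is the triangle inequality. The second is (1.6) for a Euclidean norm on the span of the $y_j$ which dominates the norm of $B$. Exactly one of $2^k$ copies of $\beta_k$ equals 1 with probability at least $1/e$. Therefore
\[
\Pp\big(\|S_{2^k}(V_{r,k})\|\ge r\big)\ge1/e. \tag{3.3}
\]

{\bf 3. The field.} We have $\sum_ka(2^k)^p=\infty$, and $\mu$ is non-atomic. So we can divide the positive integers into consecutive finite intervals $I_1,I_2,\dots$ and partition each $X_r$ into sets $D_k$, $k\in I_r$, with
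\[
K_r\,\mu(D_k)^{1/p}\le a(2^k). \tag{3.4}
\]
Let the $V_k$ be independent, with $V_k$ distributed as $V_{r,k}$ for $k\in I_r$. Define
\[
\xi(x)=\sum_k1_{D_k}(x)V_k .
\]
Almost surely only finitely many $V_k$ are non-zero. The series also converges in $L_1(\Omega;L_p(B))$, since its $k$-th term has norm at most $a(2^k)2^{-k/2}$.

Take independent $G_k$ distributed as $G(V_k)$. The sets $D_k$, $k\in I_r$, are disjoint. By (3.1), the sum of $1_{D_k}G_k$ over any subset of $I_r$ therefore has norm at most $2^{-r}$ in $L_p(\Omega;L_p(B))$. So $\sum1_{D_k}G_k$ converges, and $\xi$ is pregaussian with $G(\xi)$ equal to this sum.

The partial sum $\Gamma_n=\sum_{2^k\le n}1_{D_k}G_k$ is a component of $G(\xi)$. By (1.3), (3.2), (3.4) and (1.7),
\[
W(S_n(\xi),\Gamma_n)\le\sum_{2^k\le n}a(2^k)\Big(\frac{2^k}n\Big)^{1/6}+\sum_{2^k>n}a(2^k)\Big(\frac n{2^k}\Big)^{1/2}=O(a(n)).
\]
Thus $\Delta_n(\xi)=O(a(n))$. Since $\Gamma_n\to G(\xi)$, the field satisfies the CLT.

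On the other hand, for each $x$ and all large $r$ there is $k\in I_r$ with $x\in D_k$. Then (1.5) and (3.3) give $\Pp(\|S_{2^k}(\xi(x))\|\ge r)\ge1/(2e)$. Theorem 3.1 is proved.

\vspace{3mm}

{\bf 4. Proof of Theorem 3.2.} That (i) implies (ii) is Theorem 3.1 with $a(n)=(\log2n)^{-1/p}$. That (ii) implies (iii) is proved in \cite{LL}: the limit of the subsequence is Gaussian with the covariance of $\eta$, and the cotype 2 theorem applies. That (iii) implies (i) follows from Remark 2.1.

For the last assertion take a probability $\nu$ equivalent to $\mu$. Let ${\cal C}_j$ be the set of $\xi\in CLT(L_p(B))$ for which
\[
\nu\{x:\|\xi(x)\|_{CLT}\le j\}\ge1/j .
\]
This set is closed. Indeed, let $\xi^i\in{\cal C}_j$ tend to $\xi$. Along a subsequence $\E\|\xi^i(x)-\xi(x)\|\to0$ a.e., by (1.1). The points where $\|\xi^i(x)\|_{CLT}\le j$ infinitely often along this subsequence have measure at least $1/j$. At almost all of them $\|\xi(x)\|_{CLT}\le j$.

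Let $\xi^*$ be the field of step 3. The fields $\xi'+\delta\xi^*$, with $\xi'$ centered and simple and $\delta>0$, are dense by (B), and none of them lies in ${\cal C}_j$. So the complement of $\bigcup{\cal C}_j$ is a dense $G_\delta$.

\vspace{3mm}

{\bf 5. Proof of Theorem 3.3.} Proposition 2.1 shows that (ii) implies (i). Suppose that $\eta$ violates (ii), and take ${\cal F}_l$ generating $\sigma(\eta)$. The vectors $\E(\eta|{\cal F}_l)$ converge to $\eta$ in $L_s$, and the corresponding Gaussian series converges by (E). By (B) they are not Cauchy in $\|\cdot\|_{CLT}$. Multiply suitable differences by a random sign and normalize. This gives, for every $\delta>0$, a symmetric simple $Y$ with
\[
\|Y\|_{CLT}=1,\qquad(\E\|Y\|^s)^{1/s}+\E\|G(Y)\|<\delta .
\]
Put $N_1=1$. Choose such a $Y_k$ with $\delta=2^{-k}N_k^{-1/2}$, and then $N_{k+1}>N_k$ so that $\E\|S_n(Y_k)\|\le2^{-k}$ for $n\ge N_{k+1}$. The same bound holds for $n\le N_k$ by the triangle inequality. Hence $\sum_k\E\|S_n(Y_k)\|\le2$ for every $n$.

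Take partitions as in step 3, now with $\mu(D_k)^{1/p}\le r^{-2}$, and put $f_k=r1_{D_k}$ for $k\in I_r$. Then $f_k\le k$ and $|f_k|_p\to0$, while $\sup_kf_k(x)=\infty$ at every $x$. With independent $Y_k$, the field $\xi=\sum f_kY_k$ is dominated by $Z=\sum k\|Y_k\|\in L_s$. Its tail over $k>l$ has $CLT$ norm at most $2\sup_{k>l}|f_k|_p$, so $\xi$ satisfies the CLT by (1.2). But Jensen's inequality gives $\|\xi(x)\|_{CLT}\ge\sup_kf_k(x)=\infty$. Thus (i) fails.

\section{Exact estimates in the\\ Lebesgue-continuous space.}

The field in Theorem 3.1 is unbounded. For $B=C(T)$ we can use bounded continuous fields, measure the error by $W_n$, and determine the exact loss in the rate.

\vspace{3mm}

{\bf Theorem 4.1.} {\it Let $a(n)$, $b(n)$ be slowly varying, and suppose that
\[
\sum_n\frac1n\Big(\frac{a(n)}{b(n)}\Big)^p<\infty. \tag{4.1}
\]
Then, for any $B$ and $\mu$, every pregaussian field with $W_n(\xi)=O(a(n))$ satisfies $W_n(\xi(x))=o(b(n))$ for almost all $x$.}

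\vspace{3mm}

{\bf Theorem 4.2.} {\it Let $a(n)$, $b(n)$ be slowly varying, and suppose that the series {\rm (4.1)} diverges. Let $X=[0,1]$ with Lebesgue measure, and let $T$ be an infinite compact metric space. There is a symmetric pregaussian field $\xi$ in $L_p(C(T))$ such that
\[
W_n(\xi)=o(a(n)),\qquad\limsup_n\frac{W_n(\xi(x))}{b(n)}=\infty\quad\mbox{for every }x .
\]
The function $\xi(x,t)$ is jointly continuous and infinitely differentiable in $x$. It and each of its $x$-derivatives are bounded by non-random constants.

If $T=[0,1]$, one can also have, for every $0<\alpha<1/2$ and a non-random $C_\alpha$,}
\[
|\xi(x,t)-\xi(x,s)|\le C_\alpha\big(\log(1/|t-s|)\big)^{-\alpha},\qquad0<|t-s|\le1/2. \tag{4.2}
\]

{\bf Proofs.}

{\bf 1. Proof of Theorem 4.1.} Condition (4.1) is equivalent to the convergence of $\sum_k(a(2^k)/b(2^k))^p$. By (2.1), the function $\sum_k(W_{2^k}(\xi(x))/b(2^k))^p$ is integrable. Hence $W_{2^k}(\xi(x))=o(b(2^k))$ a.e. Apply (1.4) and (1.7).

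\vspace{3mm}

{\bf 2. A bounded block.} For each $N\ge1$ we construct a symmetric simple r.v. $Y$ in $\ell_\infty^d$, $d\le(2N^2)^N$, such that
\[
\|Y\|=N^{-1/2},\qquad\E\|G(Y)\|\le(3/N)^{1/4},\qquad\Pp(\|S_N(Y)\|=1)\ge1/2, \tag{4.3}
\]
\[
W_n(Y)\le4\min(n/N,\,N/n)^{1/24}\quad\mbox{for all }n. \tag{4.4}
\]
Give $\mathbb R^{N^2}$ the norm
\[
\|y\|=N^{-1/2}\max_{|I|=N}\sum_{i\in I}|y_i| .
\]
It is a maximum of at most $(2N^2)^N$ linear functionals, so this space embeds isometrically in $\ell_\infty^d$. By H\"older's inequality, $\|y\|\le|y|_{\ell_2}$ and $\|y\|\le N^{1/4}|y|_{\ell_4}$.

Let $Y$ be a uniformly chosen coordinate vector with a random sign. Among $N$ copies the chosen coordinates are all different with probability at least $1/2$, and then $\|S_N(Y)\|=1$. Direct computation gives
\[
\E|S_n(Y)|_{\ell_4}^4\le1/n+3/N^2,\qquad\E|G(Y)|_{\ell_4}^4=3/N^2 .
\]
This proves (4.3), and shows that $\E\|S_n(Y)\|\le(N/n)^{1/4}+(3/N)^{1/4}$. For (4.4) consider three ranges.

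If $n\le N$, then $W_n(Y)\le(n/N)^{1/2}+(3/N)^{1/4}\le3(n/N)^{1/4}$.

If $N\le n\le N^7$, then $N^{-1/4}\le(N/n)^{1/24}$, and so
\[
W_n(Y)\le(N/n)^{1/4}+2(3/N)^{1/4}\le4(N/n)^{1/24}.
\]

If $n\ge N^7$, then (1.6) in $\mathbb R^{N^2}$ gives $W_n(Y)\le3(N^4/n)^{1/6}\le3(N/n)^{1/12}$.

\vspace{3mm}

{\bf 3. From sequences of functions to fields.} Since $T$ is infinite, it contains a sequence of disjoint non-empty open sets. For each of them choose a continuous function of norm one vanishing outside it. Any $d$ of these functions span an isometric copy of $\ell_\infty^d$.

Using disjoint groups of these functions, realize the blocks with $N=2^k$, $k\ge1$, as independent processes $Y_k(t)$ vanishing outside disjoint sets $T_k$. Let $f_k\ge0$ be measurable functions with $\sum2^{-k/24}(\sup f_k+|f_k|_p)<\infty$, and put
\[
\xi(x,t)=\sum_kf_k(x)Y_k(t). \tag{4.5}
\]
By (4.3) this series converges uniformly, and the corresponding Gaussian series converge absolutely in $L_1$. So $\xi$ and all its sections are pregaussian. By (1.3) and (4.4),
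\[
W_n(\xi)\le4\sum_k|f_k|_p\,\kappa(n,k)^{1/24},\qquad W_n(\xi(x))\le4\sum_kf_k(x)\,\kappa(n,k)^{1/24}. \tag{4.6}
\]
For $k\ge10$ we have $\E\|S_{2^k}(Y_k)\|-\E\|G(Y_k)\|\ge1/4$ by (4.3). Test against the 1-Lipschitz functionals obtained by restricting the supremum in the norm to $T_k$. This gives
\[
W_{2^k}(\xi)\ge|f_k|_p/4,\qquad W_{2^k}(\xi(x))\ge f_k(x)/4,\qquad k\ge10. \tag{4.7}
\]
In particular, {\it the field {\rm (4.5)} satisfies the CLT iff $|f_k|_p\to0$, and its section at $x$ satisfies the CLT iff $f_k(x)\to0$.}

\vspace{3mm}

{\bf 4. Proof of Theorem 4.2.} We choose $f_k$ as in the classical example of convergence in mean without pointwise convergence. Put
\[
c_k=\min\big(1,(a(2^k)/b(2^k))^p\big),\qquad s_k=1+c_1+\dots+c_k,\qquad\lambda_k=c_k/s_k\le1/2 .
\]
Then $s_k\to\infty$, and $\sum\lambda_k=\infty$ by the Abel-Dini theorem. Lay arcs $J_k$ of length $\lambda_k$ one after another around the circle $\mathbb R/\mathbb Z$. Every point is covered infinitely often.

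Let $0\le h_k\le1$ be smooth, equal to 1 on $J_k$ and to 0 outside the concentric arc of double length, with $|h_k^{(m)}|\le C_m\lambda_k^{-m}$. Take in (4.5)
\[
f_k=s_k^{1/(2p)}\,b(2^k)\,h_k .
\]
By slow variation and $s_k\le k+1$, we have $\sup|f_k^{(m)}|\le2^{o(k)}$ for each fixed $m\ge0$. Since $\|Y_k\|=2^{-k/2}$, step 3 applies, and the assertions on continuity and derivatives follow.

Next, $|f_k|_p\le2s_k^{-1/(2p)}a(2^k)$. So (4.6) and (1.7) give $W_n(\xi)=o(a(n))$. If $x\in J_k$ and $k\ge10$, then (4.7) gives
\[
W_{2^k}(\xi(x))/b(2^k)\ge s_k^{1/(2p)}/4,
\]
and the right side tends to infinity.

\vspace{3mm}

{\bf 5. The modulus of continuity.} For $T=[0,1]$, let the $k$-th group consist of tent functions of equal width filling $[2^{-k},2^{1-k}]$. Their slopes are at most $2^{k+1}(2\cdot4^k)^{2^k}\le\exp(3k2^k)$. Hence
\[
|Y_k(t)-Y_k(s)|\le2^{-k/2}\min\big(2,\ \exp(3k2^k)\,|t-s|\big).
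\]
Let $L=\log(1/|t-s|)$. The terms of (4.5) with $6k2^k\le L$ contribute at most $C|t-s|^{1/2}$ to the increment. The others contribute at most
\[
2L^{-\alpha}\sum_k(\sup f_k)\,2^{-k/2}(6k2^k)^\alpha .
\]
This series converges for $\alpha<1/2$, which proves (4.2) and Theorem 4.2.

\vspace{3mm}

In the examples below $X=[0,1]$ and $T$ is infinite.

\vspace{3mm}

{\bf Example 4.1.} Take $b\equiv1$. A slowly varying rate $W_n(\xi)=O(a(n))$ forces the Fubini property in $L_p(C(T))$ iff $\sum a(n)^p/n<\infty$. For
\[
a(n)=(\log n)^{-1/p}(\log\log n)^{-\gamma}\qquad(n\mbox{ large})
\]
this means $\gamma>1/p$.

\vspace{3mm}

{\bf Example 4.2.} Take $a\equiv1$. If $\xi$ satisfies the CLT in $L_p(C(T))$ and $\gamma>1/p$, then for almost all $x$
\[
\E\sup_{t\in T}\Big|n^{-1/2}\sum_{i\le n}\xi_i(x,t)\Big|=o\big((\log n)^{1/p}(\log\log n)^{\gamma}\big).
\]
For $\gamma=1/p$ this can fail at every $x$.

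\vspace{3mm}

{\bf Example 4.3.} The implication from sections to the field fails too. Take $f_k=k^3\,1_{(1/(k+1),1/k]}$ in (4.5). The field is bounded and pregaussian, and every section is simple. Yet the CLT in $L_p(C(T))$ does not hold, since $|f_k|_p\to\infty$.

\vspace{3mm}

{\bf Remark 4.1.} The exponent $1/2$ in (4.2) is critical. If a bounded centered field satisfies (4.2) with some $\alpha>1/2$, then all its sections satisfy the CLT, by the entropy theorem of Jain and Marcus \cite{JM}.

\section{Concluding remarks.}

{\bf Both hybrid norms, and all exponents at once.}

\vspace{2mm}

In step 4 of Section 4 take $\lambda_k=1/(k+1)$ and $f_k=\log(k+1)\,h_k$. Then $|f_k|_p\to0$ for all $p<\infty$, while $\limsup f_k(x)=\infty$ at every $x$. The first hybrid norm is dominated by the second. So a single bounded continuous field on $[0,1]^2$ satisfies the CLT in both spaces of \cite{OS} for every finite $p$, although none of the processes $\xi(x,\cdot)$ satisfies the CLT in $C[0,1]$.

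\vspace{3mm}

{\bf The two measures of the error.}

\vspace{2mm}

The positive part of Theorem 3.1 holds also for $W_n$, since $\Delta_n\le W_n$. Its negative part is proved for $W_n$ when $B=C(T)$ and $X=[0,1]$, by Theorem 4.2. We do not know whether $\Delta_n$ can be replaced by $W_n$ for every $B$ without cotype 2. In that generality our construction does not bound the Gaussian tail $G(\xi)-\Gamma_n$ by $a(n)$.

\end{document}
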